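# The maximal order of rational and piecewise rational Steffensen type methods at a corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fourth-order derivative-free methods of Cordero and Torregrosa were observed to converge only quadratically at a corner, that is, at a root where two analytic branches meet with different nonzero slopes. We determine how much of such a loss can be avoided by methods without memory that use $d$ function values and a bounded number of arithmetic operations and comparisons per step. The order is that of one step, in the worst case over all corners. For $d=3$ the maximal order is three, but it is two for methods of order four on smooth equations. For $d\ge4$ it is $2^{d-2}+1$. It falls to $3\cdot2^{d-4}+1$ if comparisons are forbidden, or if the Kung–Traub order $2^{d-1}$ is required on smooth equations, and to $2^{d-3}$ under both restrictions. All these bounds are attained.

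*Key words:* Nonsmooth equations, Steffensen's method, Derivative-free method, Convergence order, Rational iteration, Lower bounds

## 1 Introduction

One reason for solving an equation $f(x)=0$ without derivatives is that $f$ may have no derivative at the root $x^*$. We call $x^*$ a *corner* if, near $x^*$,

$$f(t)=g_+(t)\quad(t\ge x^*),\qquad f(t)=g_-(t)\quad(t\le x^*),$$

where $g_\pm$ are analytic, vanish at $x^*$, and have different nonzero derivatives there. The two slopes may have equal or opposite signs.

For smooth equations the maximal order is known. Kung and Traub [2] constructed methods without memory of order $2^{d-1}$ with $d$ evaluations, and conjectured that this cannot be exceeded. Woźniakowski [3] proved the bound for Hermitian information, and Colbrook [4] has recently proved it in general. For $d=3$ it is reached by the Steffensen type methods of Ren et al. [5] and by the family Op4 of Cordero and Torregrosa [1].

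Less is known at a corner. Potra et al. [6] obtained quadratic convergence with two function values for strongly semismooth equations. Amat and Busquier [7] studied Steffensen's method with an increment $\alpha|f(x)|f(x)$, which keeps both evaluation points on one side of the root. Composing such steps gives order $2^{\lfloor d/2\rfloor}$ with $d$ values, and we know of no higher published guarantee for methods without memory. Cordero and Torregrosa tested Op4 at a corner, with and without the Amat–Busquier increment, and found that the order dropped from four to two [1, Section 3].

In this paper we ask whether a better formula could avoid that drop. One step of a *method* starts from $x_0$, evaluates $f$ successively at the *nodes* $x_0,\dots,x_{d-1}$, and returns $x_d$. Each point is computed from $x_0$ and the preceding values by a fixed program, in exact arithmetic. If $f(x_j)=0$, the remaining points are set equal to $x_j$.

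* The method is *piecewise rational* if the program uses real constants and a bounded number of operations $+,-,\times,\div$ and comparisons. Absolute values are thus allowed.
* It is *rational* if it uses no comparisons other than the stopping rule above.
* It has *corner order* $q$ if, at every corner, $x_d$ is defined for all $x_0\ne x^*$ near $x^*$ and $x_d-x^*=O(|x_0-x^*|^q)$. The constant and the neighborhood may depend on $f$.
* It is *optimal* if it has order $2^{d-1}$, in the same sense, at simple zeros of analytic functions.

For example, Op4 is rational and optimal. With the Amat–Busquier increment and a fixed $\alpha$, it is piecewise rational.

**Theorem 1** *The largest corner order of a method with $d$ evaluations is as follows.*

| Class of methods | $d=3$ | $d\ge4$ |
|---|---|---|
| piecewise rational | $3$ | $2^{d-2}+1$ |
| rational | $3$ | $3\cdot2^{d-4}+1$ |
| piecewise rational and optimal | $2$ | $3\cdot2^{d-4}+1$ |
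| rational and optimal | $2$ | $2^{d-3}$ |

So, in these classes, the drop seen in [1] is forced by fourth order on smooth equations, whereas a third-order method can keep its order at every corner. Likewise, every rational eighth-order method with four values has order at most two at some corner.

Several ingredients have precedents. Inverse interpolation is used as in [2]. Bracketing methods such as [9] deliberately displace an interpolated point, and the WENO schemes of [10] replace a choice of stencil by rational weights. Perturbing $f$ without changing the observed values is the classical way of bounding the order [3, 4, 8]. Here we combine it with the integrality and parity of the exponents that an arithmetic formula can produce.

Section 2 constructs the methods and Section 3 proves the matching bounds. Section 4 works out a test equation from [1].

## 2 The methods and their order of convergence

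Write $f_j=f(x_j)$, $e_j=x_j-x^*$ and $e=e_0$. All asymptotic statements refer to a fixed $f$ and $e\to0$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $|a/b|$ stays between positive constants.

For a set $C$ of indices, let $p(C)$ be the value at $0$ of the polynomial of degree less than $|C|$ through the points $(f_i,x_i)$, $i\in C$. Suppose that these nodes are distinct, tend to $x^*$, and have their values given by a single branch $g$. The interpolation remainder for $g^{-1}$ gives

$$p(C)-x^*=O\Big(\prod_{i\in C}|f_i|\Big).\tag{1}$$

If the product in (1) is $o(\delta)$, the point $p(C)+\delta$ therefore has error $\sim\delta$. The sign of $\delta$ then decides on which side of the root it lies.

Our methods take $x_1=x_0+f_0^2$, which is on the side of $x_0$ when $e$ is small. In the proofs we assume that no node equals $x^*$, since otherwise the output is exact.

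### 2.1 Methods that are not required to be optimal

Put $\eta=x_0-p(\{0,1\})$. Method M1 is

$$x_j=p(\{0,\dots,j-1\})+\tfrac12\,\eta\,|\eta|^{2^{j-2}-1}\quad(2\le j<d),\qquad x_d=p(\{0,\dots,d-1\}).$$

**Theorem 2** *For $d\ge3$, M1 has corner order $2^{d-2}+1$. It is rational when $d=3$.*

**Proof:** By (1), $\eta\sim e$. Suppose that $x_0,\dots,x_{j-1}$ are on one side and that $e_i\sim\frac12e|e|^{2^{i-2}-1}$ for $2\le i<j$. These nodes are distinct, and the product in (1) is $O(|e|^{2^{j-2}+1})$. For $j<d$ the displacement dominates this product, which continues the induction. For $j=d$ we obtain the stated order. No absolute value is needed for $x_2$. ∎

The absolute value can be replaced by information obtained from the corner itself. For $d\ge4$, method M2 begins with

$$x_2=p(\{0,1\}),\qquad x_3=x_2+f_2^2,$$

and computes

$$\eta=x_2-p(\{2,3\}),\qquad \Delta=f[x_2,x_3]-f[x_0,x_1],\qquad \omega=(x_0-x_2)\,\frac{f_0^2-\Delta^4}{f_0^2+\Delta^4},$$

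where $f[\cdot,\cdot]$ is the first divided difference. Set $\delta_2=\delta_3=\eta$ and, for $j\ge4$,

$$E_j=\delta_2\cdots\delta_{j-1},\qquad \delta_j=\begin{cases}E_j/\omega,&j\text{ even},\\ E_j\,\omega/\eta,&j\text{ odd}.\end{cases}$$

The remaining nodes are $x_j=p(\{2,\dots,j-1\})+\delta_j$ for $4\le j<d$, and the output is $p(\{2,\dots,d-1\})$.

**Theorem 3** *For $d\ge4$, the rational method M2 has corner order $3\cdot2^{d-4}+1$.*

**Proof:** The nodes $x_2,x_3$ are on one side, and $\eta\sim e_2=O(e^2)$. If this is the side of $x_0$, then $\Delta=O(e)$ and $\omega\sim e$. Otherwise $\Delta$ tends to the nonzero difference of the slopes, and $\omega\sim-e$. In both cases $|\omega|\sim|e|$, and $\omega$ has the sign of $\eta$.

By induction, every $\delta_j$ has that sign. The factors $1/|\omega|$ and $\omega/\eta$ tend to infinity, so $E_j=o(\delta_j)$. Also $\delta_j=o(\delta_{j-1})$ for $j\ge4$: the quotient is $\eta/\omega$ for $j=4$, and is $O(\eta^2/|\omega|+|\eta\omega|)$ afterwards. By (1), the nodes $x_2,\dots,x_{d-1}$ are distinct, lie on one side and satisfy $e_j\sim\delta_j$. Hence $e_d=O(|E_d|)$.

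Each $E_j$ is a monomial $\eta^k\omega^l$ with $k>0$, so it is $O(|e|^{2k+l})$. The number $2k+l$ equals $4$ for $j=4$, and each step doubles it and subtracts one. For $j=d$ it equals $3\cdot2^{d-4}+1$. ∎

### 2.2 Optimal methods

We now start from the Kung–Traub scheme

$$x_1=x_0+f_0^2,\qquad x_{j+1}=p(\{0,\dots,j\})\quad(j\ge1).\tag{2}$$

If $f$ is analytic, or if $x_0,\dots,x_j$ are on one side, (1) gives

$$e_{j+1}=O(|e|^{2^j}),\qquad\text{and}\qquad f_{j+1}=O(f_0^2|f_j|)\ \text{ when } j\ge2.\tag{3}$$

Suppose instead that $x_j$ is the first node to cross the root. Then $j\ge2$ and $e_j=O(|e|^{2^{j-1}})$. Let $g$ be the branch of $x_0$, and let $r\ne0,1$ be the slope of the other branch divided by $g'(x^*)$.

The point $\hat x=g^{-1}(f_j)$ satisfies $\hat x-x^*\sim re_j$. With $\hat x$ in place of $x_j$, the interpolation in (2) would give $x^*+o(e_j)$. The Lagrange coefficient of $x_j$ is $\prod_{i<j}f_i/(f_i-f_j)$, which tends to $1$. Therefore

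$$e_{j+1}\sim(1-r)e_j.\tag{4}$$

There are two cases:

* **(I)** If $r<1$, then $x_{j+1}$ is on the side of $x_j$, and $f_{j+1}/f_j\to1-r>0$.
* **(II)** If $r>1$, then $x_{j+1}$ is on the side of $x_0$, and $f_{j+1}/f_j\to(1-r)/r<0$.

Method M3 follows (2) unless it observes $|f_{j+1}|>|f_0f_j|$ for some $j\ge2$. At the first such $j$, it sets

$$(C,\omega)=\begin{cases}(\{j,j+1\},\ x_2-x_0),&f_jf_{j+1}>0,\\ (\{0,\dots,j-1,j+1\},\ x_0-x_2),&f_jf_{j+1}<0.\end{cases}$$

Each remaining node is then

$$p(C)+\operatorname{sign}(\omega)\,\frac{1}{|f_0|}\prod_{i\in C}|f_i|,\tag{5}$$

and its index is added to $C$. The output is $p(C)$.

**Theorem 4** *M3 is optimal and has corner order $3\cdot2^{d-4}+1$ for $d\ge4$. For $d=3$ it is rational and optimal, with corner order two.*

**Proof:** If $f$ is analytic or no node crosses, (3) shows that the method follows (2) and has order $2^{d-1}$. If the first node to cross is $x_{d-1}$, (4) gives order $2^{d-2}$. This covers $d=3$, where no comparison is made, and is sufficient for $d\ge4$.

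If the first node to cross is $x_j$ with $j\le d-2$, then (3) and (4) show that the method leaves (2) exactly at that $j$. By (I) and (II), the nodes of $C$ lie on the side given by $\operatorname{sign}(\omega)$. The product $E=\prod_C|f_i|$ is $O(|e|^{2^j})$.

The displacement in (5) dominates $E$ and is $o(e_i)$ for each $i\in C$. So each of the remaining $d-j-2$ nodes is new, stays on that side, and changes $E$ into a quantity $\asymp E^2/|e|$. The resulting order is at least

$$2^{d-j-2}(2^j-1)+1\ge3\cdot2^{d-4}+1.\qquad∎$$

It remains to treat optimal methods without comparisons.

**Theorem 5** *For $d\ge4$ there is an optimal rational method of corner order $2^{d-3}$.*

**Proof:** Fix $f$ and the sign of $e$. As long as the nodes tend to $x^*$, every rationally computed quantity is meromorphic in $e$ near $0$, because each node stays on one branch. Let $v$ denote the order of vanishing at $e=0$, so that $v(f_0)=1$. Put $D=2^{d-1}$.

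We first give rules that are allowed to consult $v$.

(a) If $v(f_i)\ge D$ for some evaluated node, the next point is the first such node. This rule has priority.

(b) Otherwise follow (2) until some $j\ge2$ has $v(f_{j+1})=v(f_j)$. Then put $x_{j+2}=x_{j+1}+f_{j+1}^2$.

(c) If $j+2<d$, test whether $v\big(f[x_{j+1},x_{j+2}]-f[x_0,x_1]\big)>0$. If so, put $C=\{0,\dots,j-1,j+1,j+2\}$ and $\omega=x_0-x_2$. If not, put $C=\{j,j+1,j+2\}$ and $\omega=x_2-x_0$.

(d) Each further node is $p(C)+\omega^k$, where $k$ is the largest odd integer below $W=\sum_{i\in C}v(f_i)$. Its index is added to $C$. The output is $p(C)$.

We allow every point to be altered by a meromorphic term $O(e^{2D})$. This preserves the leading term of any error with $v<D$, and that of any increment $f_i^2$ used by the rules. An error with $v\ge D$ keeps that property, and the output then has error $O(e^D)$.

Suppose that (a) is never used. If $f$ is analytic or no node crosses, the order is $D$. Otherwise, by (3) and (4), the index $j$ in (b) is that of the first crossing. A first crossing at $j\ge d-2$ gives an output error $O(|e_j|)=O(|e|^{2^{d-3}})$.

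For $j\le d-3$, the test in (c) distinguishes (II) from (I). Thus $C$ lies on the side given by $\operatorname{sign}(\omega)$, and initially $W\ge3\cdot2^{j-1}$. By (1), each node in (d) stays on that side and has error $\sim\omega^k$, which is of higher order than the errors already in $C$. It replaces $W$ by at least $2W-2$. The final order is at least

$$2^{d-j-3}(3\cdot2^{j-1}-2)+2>2^{d-3}.$$

We now remove the tests. Each decision depends on finitely many statements $v(P)\ge m$, where $P$ is a polynomial in the available nodes and values and $1\le m\le2D+1$. The rational expression

$$\chi=\frac{f_0^{(4m-2)N}}{f_0^{(4m-2)N}+P^{4N}}$$

is $1+O(e^{2N})$ if the statement is true, and $O(e^{2N})$ if it is false. Products of factors $\chi$ and $1-\chi$ give such approximate indicators for all combinations of outcomes.

Each combination prescribes a quotient $R/Q$ of polynomials; to impossible combinations we assign $x_0$. For the combination that actually occurs, $v(Q)\le K$ with $K$ depending only on $d$. Indeed, $Q$ can be taken to be a product of differences $f_i-f_l$ of interpolated values, and each of these has $v\le2D$. In case (I) this uses $r\ne0$.

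Replace each $R/Q$ by $RQ/(Q^2+f_0^{2L})$. This is always defined and is $O(|e|^{-L})$. For the actual combination it differs from $R/Q$ by $O(|e|^{2L-3K})$. Multiply these expressions by their approximate indicators and add. The resulting rational formula differs from the prescribed point by $O(|e|^{2L-3K}+|e|^{2N-L})$. Choosing $L$ and then $N$ large, in terms of $d$ alone, makes this an allowed alteration. ∎

## 3 The bounds on the order

Fix a piecewise rational method that is defined near every corner. We test it on the *corner family*

$$g_\pm(t)=\sum_{k=1}^dc_k^\pm(t-x^*)^k,\qquad\theta=(x^*,c^+,c^-),$$

with $c_1^+,c_1^-$ nonzero and different. These functions are defined on all of $\mathbb R$, so the nodes are unrestricted. For optimal methods we also use the *smooth family*, which has a single branch $g$ and parameter $\theta=(x^*,c)$, with $c_1\ne0$. The starting point is $x_0=x^*+\sigma_0\varepsilon$, where $\varepsilon>0$ and $\sigma_0=\pm1$ is fixed.

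Call an open ball $U$ of parameters *regular* if there is $\varepsilon_0>0$ with the following properties. The program follows one path on $U\times(0,\varepsilon_0)$, and

$$x_j-x^*=\varepsilon^{a_j}u_j(\theta,\varepsilon),\qquad0\le j\le d,\tag{6}$$

where $a_j$ is an integer and $u_j$ is rational, without zeros or poles on $U\times(-\varepsilon_0,\varepsilon_0)$. We also allow $a_j=\infty$, meaning $x_j\equiv x^*$. Let $\sigma_j$ be the sign of $u_j$. Any regular ball of the corner family bounds the corner order by its exponent $a_d$.

**Lemma 1** *Every nonempty open set of parameters contains a regular ball.*

**Proof:** A nonzero rational function of $(\theta,\varepsilon)$ has the form $\varepsilon^au$ as in (6), after shrinking the parameter set and $\varepsilon_0$. Apply this successively to the finitely many computed quantities and to the differences $x_j-x^*$. Each comparison then has a constant outcome. Each node stays on one branch, so its value is again rational in $(\theta,\varepsilon)$. No divisor vanishes identically, because the method is defined for small $\varepsilon$. ∎

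After $j$ evaluations, define the *weight* of a branch as the sum of $\max(a_i,0)$ over the nodes $x_i$, $i<j$, evaluated on it. Let $M_j$ be the largest weight and $S_j$ the sum of the weights. Since $a_0=1$, we have $M_1=S_1=1$.

**Lemma 2** *On a regular ball of either family, the following hold for $1\le j\le d$.*

*(i) $a_j\le M_j$.*

*(ii) Suppose that $a_j=M_j\ge2$ and that only one branch has weight $M_j$. Then, for either prescribed value of $\sigma_j$, there is a regular ball with that sign and with the same $a_0,\dots,a_j$ and $\sigma_0,\dots,\sigma_{j-1}$. Its values of $x^*$ occur in the original ball.*

**Proof:** We argue by induction on $j$ and write $M=M_j$. Let $h=h(\varepsilon)$ be $o(x_i-x^*)$ for all $i<j$. Replace each branch $g$ by

$$\tilde g(t)=g(t)-g(x^*+h)\prod_i\frac{t-x_i}{x^*+h-x_i},\tag{7}$$

where the product runs over the nodes $x_i$, $i<j$, of that branch. The new function has its root at $x^*+h$. These nodes keep their sides and their values, so the method produces the same $x_j$. The distance from $x_0$ to the new root is $\sim\varepsilon$.

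The $i$th factor in (7), multiplied by $\varepsilon^{\max(a_i,0)}$, converges coefficientwise. With $u_i=u_i(\theta,0)$, its limit is

$$-\frac{t-x^*}{u_i}\quad(a_i>0),\qquad1-\frac{t-x^*}{u_i}\quad(a_i=0),\qquad1\quad(a_i<0).\tag{8}$$

(i) Take $h=\varepsilon^{M+1/2}$. By (8), the new parameter tends to $\theta$. Applying (6) to both functions gives $h=O(\varepsilon^{a_j})$, or $h=0$ if $a_j=\infty$. Thus $a_j$ is finite and, being an integer, is at most $M$.

(ii) We first check that $a_i<M$ for all $i<j$. If $a_i=M\ge2$, then $i\ge1$ and $x_i$ is the only node of positive exponent on the heaviest branch. Then $M_i$ is the weight of a lighter branch, so $M_i<a_i$, contrary to (i). In particular, the heaviest branch carries at least two positive exponents.

We may now take $h=\tau\varepsilon^M$ for any real $\tau$. By (8), the new parameter tends to

$$\Phi_\tau(\theta)=\theta+\tau w(\theta),\tag{9}$$

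where $w$ is analytic on $U$. The vector $w(\theta)$ adds a multiple of $(t-x^*)^2$ to the heaviest branch, so it changes neither $x^*$ nor the slopes. The error of $x_j$ with respect to the new root is

$$\varepsilon^M\big(u_j(\theta,0)-\tau+o(1)\big).\tag{10}$$

Fix $\theta_0\in U$. The polynomial $\det(I+\tau w'(\theta_0))$ equals $1$ at $\tau=0$. We can therefore choose $\tau$ so that it is nonzero and $u_j(\theta_0,0)-\tau$ has the prescribed sign. This sign persists on a small neighborhood of $\theta_0$, which $\Phi_\tau$ maps onto an open set. Choose a regular ball $U'$ in that set.

For $\theta$ in this neighborhood with $\Phi_\tau(\theta)\in U'$, expansion (6) on $U'$ applies to the perturbed function. Comparing it with (10), and with the unchanged leading terms of the earlier errors, proves the claim. ∎

Part (i) gives

$$M_{j+1}\le2M_j,\qquad S_{j+1}\le S_j+M_j.\tag{11}$$

For an optimal method, $a_d\ge2^{d-1}$ on every regular ball of the smooth family. The weight must then double at each step, so on those balls

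$$a_j=M_j=2^{j-1},\qquad1\le j\le d.\tag{12}$$

**Lemma 3** *Suppose that a regular ball of the corner family has $M_j\le m$ and $S_j\le2m-1$, where $m\ge2$. Then the corner order is at most $2^{d-j}(m-1)+1$.*

**Proof:** For $j=d$ this is Lemma 2(i). Let $j<d$. If $a_j<M_j$ or $M_j=1$, then $M_{j+1}\le2m-1$.

Otherwise $a_j=M_j\ge2$. If the weights are equal, then $M_{j+1}=S_j$. If they are different, Lemma 2(ii) lets us put $x_j$ on the lighter branch, and again $M_{j+1}=S_j$.

In all cases $M_{j+1}\le2m-1$ and $S_{j+1}\le3m-1\le2(2m-1)-1$. The hypothesis thus holds with $j+1$ and $2m-1$ in place of $j$ and $m$. Induction on $d-j$ finishes the proof. ∎

**Theorem 6** *Let $d\ge3$. A piecewise rational method has corner order at most $2^{d-2}+1$. If $d\ge4$ and the method is rational or optimal, its corner order is at most $3\cdot2^{d-4}+1$. If $d=3$ and it is optimal, its corner order is at most two.*

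**Proof:** Take a regular ball of the corner family with $\sigma_0=+1$. Since $M_2\le S_2\le2$, Lemma 3 gives the first bound.

If $M_2=1$, then $M_3\le2$ and $S_3\le3$. Lemma 3 gives the bound $2^{d-3}+1$, which implies the other assertions. We may therefore assume that $a_1=1$ and $\sigma_1=+1$.

If $a_2=2$, use Lemma 2(ii) to arrange $\sigma_2=-1$. Then, unless

$$a_0=a_1=a_2=1,\qquad\sigma_0=\sigma_1=\sigma_2=+1,\tag{13}$$

we have $M_3=2$ and $S_3\le4$. For $d=3$ the order is then at most two. For $d\ge4$, (11) gives $M_4\le4$ and $S_4\le6$, and Lemma 3 applies with $j=m=4$.

It remains to consider (13). Here $x_2$ is the same as in the run on the smooth function $g_+$. The parameters $(x^*,c^+)$ fill an open set, so Lemma 1 and (12) exclude (13) for an optimal method.

Let the method be rational, with $d\ge4$. Under (13), $M_3=S_3=3$. If $a_3=3$, arrange $\sigma_3=-1$ by Lemma 2(ii). We then have $M_4\le4$ and $S_4\le6$, except when $a_3=2$ and $\sigma_3=+1$.

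In that last case, interchange $c^+$ and $c^-$ and start from $x^*-\varepsilon$. The program makes no comparisons. By induction, its first four nodes are given by the original rational functions evaluated at $-\varepsilon$:

$$x_i-x^*=-\varepsilon\,u_i(\theta,-\varepsilon)<0\quad(i\le2),\qquad x_3-x^*=\varepsilon^2u_3(\theta,-\varepsilon)>0.$$

A regular ball of these interchanged parameters, with $\sigma_0=-1$, has $M_4=3$ and $S_4=5$. So Lemma 3 applies with $j=m=4$ in every case. ∎

The last bound comes from the inability of one rational formula to serve both cases (I) and (II) of Section 2.2.

**Theorem 7** *For $d\ge4$, an optimal rational method has corner order at most $2^{d-3}$.*

**Proof:** Put $j=d-2$ and $A=2^{d-3}$, and suppose that the corner order exceeds $A$.

We first choose a run in the smooth family, with $\sigma_0=+1$. The increment $x_1-x_0$ is a rational function of $(x_0,f_0)$. If it is not zero, write it as $f_0^k\gamma(x_0,f_0)$, where $\gamma$ is finite and nonzero at $(x^*,0)$ for all but finitely many $x^*$. By (12), $a_1=1$, which forces $k\ge1$. Taking $c_1>0$ small therefore gives a regular ball with $\sigma_1=+1$.

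By (12) and repeated use of Lemma 2(ii), we obtain a regular ball on which $x_0,\dots,x_{j-1}$ lie to the right of $x^*$, with exponents less than $A$, and

$$e_j\sim u(\theta)\varepsilon^A,\qquad u(\theta)=u_j(\theta,0)<0,\qquad e_{j+1}=O(\varepsilon^{2A}).$$

Let $X(\theta,z,\varepsilon)$ be the output when the last value $f_{j+1}$ is replaced by $zf_j$. It is a well-defined rational function, because no divisor vanishes for $z=f_{j+1}/f_j$. For small $z\ne0$, we show that the altered data come from a function with a corner at some point $x^*+h$ and a linear left branch.

*Case $z>0$.* Let the left branch be the line through $(x_j,f_j)$ and $(x_{j+1},zf_j)$, and let $x^*+h$ be its zero. Then $h\sim\lambda e_j$ and its slope tends to $\mu c_1$, where

$$\lambda=\frac z{z-1},\qquad\mu=1-z.$$

Both nodes lie to the left of $x^*+h$. Take (7), with the nodes $x_0,\dots,x_{j-1}$, as the right branch.

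*Case $z<0$.* Let the right branch be

$$g(t)+(zf_j-f_{j+1})\prod_{i<j}\frac{t-x_i}{x_{j+1}-x_i}.$$

It takes the value $zf_j$ at $x_{j+1}$. As in (8), it converges to a polynomial that vanishes at $x^*$ with slope $c_1$. It therefore has a zero $x^*+h$ with $h\sim-ze_j$, which lies between $x_j$ and $x_{j+1}$. Let the left branch be the line through $(x_j,f_j)$ and $(x^*+h,0)$. Again $h\sim\lambda e_j$ and the slope of the line tends to $\mu c_1$, now with

$$\lambda=-z,\qquad\mu=\frac1{1+z}.$$

Parametrize functions with a linear left branch by the root, the coefficients of the right branch and the ratio of the slopes. The proof of Lemma 1 applies to this family too, and by assumption $a_d>A$ on each of its regular balls. In both cases, the parameters just constructed tend to

$$\Psi(\theta,z)=\big(\theta+\lambda(z)u(\theta)w(\theta),\ \mu(z)\big),$$

with $w$ as in (9). Since $\lambda(0)=0$ and $\mu'(0)=-1$, each of the two versions of $\Psi$ is a local diffeomorphism at $z=0$. For each sign of $z$, some nonempty open set of pairs $(\theta,z)$ is thus mapped into a regular ball. On that set $X-x^*-h=o(\varepsilon^A)$, so

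$$\lim_{\varepsilon\to0^+}\frac{X(\theta,z,\varepsilon)-x^*}{\varepsilon^A}=\lambda(z)u(\theta).$$

The coefficient of $\varepsilon^A$ in the Laurent expansion of $X-x^*$ is a single rational function of $(\theta,z)$. We have shown that it equals $zu(\theta)/(z-1)$ on one open set and $-zu(\theta)$ on another. This is impossible, since $u$ is rational and nonzero. ∎

Theorems 2–7 prove Theorem 1. The bounds above use starting points on one side of the root. Two-sided bounds, which apply to every late step of a convergent iteration, follow from the same lemmas.

**Corollary 1** *Consider a piecewise rational method with $d\ge3$ that is defined near every corner. There are a corner and a constant $c>0$ such that*

$$|x_d-x^*|\ge c\,|x_0-x^*|^q$$

*for all $x_0$ near $x^*$, on both sides. Here $q=2^{d-2}+1$ in general, and $q=2^{d-2}$ if the method is optimal.*

**Proof:** Take a regular ball of the corner family with $\sigma_0=+1$. If no node crosses the root but $a_j=M_j\ge2$ for some $j<d$, use Lemma 2(ii) to make $x_j$ cross. Two possibilities remain.

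If some node crosses, let $x_j$ be the first. Then $M_{j+1}=M_j$, and (11) gives $M_d\le2^{d-2}$. Otherwise $M_{j+1}\le\max(2,2M_j-1)$ for all $j$, so $M_d\le2^{d-2}+1$. By (12), the second possibility is excluded for an optimal method.

The run up to the first crossing depends only on $(x^*,c^+)$. Hence there is an open set of such pairs above which every regular ball has $a_d\le q$, whatever $c^-$ may be. Repeat the argument with $\sigma_0=-1$, keeping $x^*$ among the values just obtained. This gives an open set of pairs $(x^*,c^-)$. The parameters satisfying both conditions form a nonempty open set, which contains a ball that is regular for both starting sides. Any of its members has the required property. ∎

## 4 Results on a nonsmooth test function

The first nonsmooth test function of [1] is

$$f(x)=\begin{cases}x(x+1),&x<0,\\-2x(x-1),&x\ge0,\end{cases}$$

with a corner at $0$ of slopes $1$ and $2$. The leading errors can be found exactly.

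For Op4, the Steffensen point is $y\sim-3e^2$ when $e>0$, and $y\sim2e^2$ when $e<0$. It crosses the root in both cases. The last correction divides $f(y)$ by an approximation of the slope on the starting side, and so returns $\sim y/2$ and $\sim-y$, respectively.

For M1, all nodes use one branch $s(t+\kappa t^2)$, where $\kappa=-\operatorname{sign}e$. In the variable $\xi=f/s$, its inverse is $\xi-\kappa\xi^2+2\kappa^2\xi^3-5\kappa^3\xi^4+\cdots$. The interpolation remainder then gives the last two rows of Table 1.

**Table 1.** Leading error after one step.

| Method | Evaluations | $e>0$ | $e<0$ | Efficiency index $q^{1/d}$ at this root |
|---|---|---|---|---|
| Op4 | 3 | $-\frac32e^2$ | $-2e^2$ | $2^{1/3}\approx1.260$ |
| M1 | 3 | $e^3$ | $e^3$ | $3^{1/3}\approx1.442$ |
| M1 | 4 | $-\frac54e^5$ | $-\frac54e^5$ | $5^{1/4}\approx1.495$ |

The first row agrees with the computational order reported in [1]. By Corollary 1, any piecewise rational fourth-order method with three evaluations, if defined near all corners, has a corner at which it does no better from either side.

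## 5 Conclusions

We have found the exact maximal corner order of rational and piecewise rational derivative-free methods without memory, with and without optimality on smooth equations. For large $d$, the attainable fraction of the Kung–Traub order tends to $1/2$. It tends to $3/8$ if one either forbids comparisons or requires optimality, and to $1/4$ if one does both.

The restriction on the operations is essential. If square roots were allowed, dividing by $|f_0|^{1/2}$ instead of $|f_0|$ in (5) would already raise the order of M3 for $d\ge5$. Methods with memory, including those that update the parameter $\alpha$ between steps, are also outside the scope of our bounds.
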